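\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\CP}{\mathbb{CP}}
\newcommand{\COP}{\mathbb{COP}}
\newcommand{\crit}{\operatorname{crit}}
\newcommand{\val}{\operatorname{val}}

\begin{document}

\title{Asymptotically Sharp Estimates on the Least Dimension of Maximal Faces of Completely Positive Tensor Cones of Even Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The cone of completely positive $n\times n$ matrices has maximal faces of dimension about $n$, which is of the order of the square root of its own dimension. We show that this phenomenon occurs for tensors of every even order, and we find the exact leading term. For fixed $d\ge2$ and $n\to\infty$, the least dimension of a maximal face of the cone of completely positive tensors of order $2d$ is $(1+o(1))\,n^d/d!$. In contrast to the matrix case, the result remains true when the nonnegative orthant is replaced by any closed convex cone with nonempty interior. In particular, it applies to the moment cone of sums of $2d$-th powers. The proof constructs exposed nonnegative forms of degree $2d$ with only $(1+o(1))\,n^d/d!$ real projective zeros. An extreme form whose zeros are all nondegenerate needs at least of the order of $n^{2d-1}$ of them.
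\end{abstract}

\section{Introduction}\label{S1}

Completely positive tensors allow one to write polynomial optimization problems in linear conic form, just as completely positive matrices do for quadratic problems \cite{PVZ}. Let $K\subseteq\R^n$ be a closed convex cone with nonempty interior, and let $\CP_{2d}(K)$ be the convex cone generated by the tensors $z^{\otimes2d}$, $z\in K$. For $K=\R^n_+$ this is the completely positive cone of order $2d$. For $K=\R^n$ it is the cone of sums of $2d$-th powers, or truncated moment cone, whose dual is the cone of nonnegative forms \cite{Rez92}. The boundary of $\CP_{2d}(K)$ is the union of its maximal faces. We denote by $low_{2d}(K)$ the least dimension of such a face.

For matrices, the problem of finding this number goes back to Dickinson \cite{Dic}. Holmgren and Zhang proved that $low_2(\R^n_+)\ge n$ for $n>2$ and gave a quadratic upper estimate (see \cite[Section 2]{KT}). Kostyukova and Tchemisova \cite{KT}, using circulant matrices of Hildebrand \cite{Hil}, showed that the growth is linear: $low_2(\R^n_+)$ equals $n$ for odd $n\ge5$ and is at most $n+3$ for even $n\ge6$. Their result depends on the boundary of the orthant. Indeed, $\CP_2(\R^n)$ is the positive semidefinite cone, and all its maximal faces have dimension $n(n-1)/2$.

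Much less is known for $d\ge2$. Exposed nonnegative ternary sextics and quaternary quartics that are not sums of squares have ten zeros \cite{CLR,BHORS}. Faces of moment cones of large dimension were studied in \cite{dDS,dDK}, and faces of the cone of nonnegative forms defined by generic points in \cite{BIK}. We know of no earlier determination of the order of growth of $low_{2d}(K)$ in $n$.

A count of conditions suggests that small maximal faces should be hard to find. If the zeros of a nonnegative form are nondegenerate, then a small multiple of any form singular at these zeros can be added to it without losing nonnegativity \cite[Lemma 2.1]{BIK}. Each singular point imposes $n$ linear conditions. Hence an extreme form with nondegenerate zeros has at least $\frac1n\bigl(\binom{n+2d-1}{2d}-1\bigr)$ of them, a number of order $n^{2d-1}$.

We prove that the true order is $n^d$. For fixed $d\ge2$, all sufficiently large $n$, and every $K$ as above,
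\[
\binom{n+d-1}{d}\ \le\ low_{2d}(K)\ \le\ \binom nd+C\,n^{d-1}(\log n)^{24d^2},
\]
where $C$ depends only on $d$. Both sides are asymptotic to $n^d/d!$. The upper estimate is realized by a polyhedral maximal face whose generators come from the interior of $K$.

The construction uses several classical ideas: Hilbert's perturbation of a sum of squares vanishing on a complete intersection, in the grid form due to Robinson (see \cite{Rez07}); the inspection of lowest-order terms of a nonnegative form, as in \cite{CL}; and superimposed codes \cite{KS}. The passage from an exposed ray with few zeros to a small maximal face is the one used in \cite{Dic,KT}.

Section~\ref{S2} fixes the notation and records two standard lemmas. Section~\ref{S3} proves the lower estimate. Section~\ref{S4} contains the construction and the upper estimate. Section~\ref{S5} lists the questions left open.

\section{Basic notations and definitions}\label{S2}

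Throughout, $d\ge2$ is fixed, $s:=2d-1$, and $[n]:=\{1,\dots,n\}$. Constants in $O(\cdot)$ depend only on $d$. For an index set $S$, we write $\mathbf 1_S$ for its indicator vector and put $x_S:=\prod_{i\in S}x_i$.

\subsection{The cones and their faces}

Let $\COP_{2d}(K)$ be the cone of forms of degree $2d$ that are nonnegative on $K$. The cones $\CP_{2d}(K)$ and $\COP_{2d}(K)$ are closed, pointed and full-dimensional, and they are dual under the pairing $\langle f,z^{\otimes2d}\rangle=f(z)$. A nonzero $f\in\COP_{2d}(K)$ exposes the proper face
\[
\mathcal F(f):=\operatorname{cone}\{z^{\otimes2d}:z\in Z_K(f)\},\qquad Z_K(f):=\{z\in K:f(z)=0\}.
\]
The dimension of $\mathcal F(f)$ is that of the space of restrictions of forms of degree $2d$ to $Z_K(f)$.

A face is \emph{maximal} if it is maximal under inclusion among proper faces. Every proper face lies in some $\mathcal F(f)$, so every maximal face has this form. The form $f$ generates an \emph{exposed ray} if and only if every $h\in\COP_{2d}(K)$ vanishing on $Z_K(f)$ is a multiple of $f$. In that case $\mathcal F(f)$ lies in no other $\mathcal F(h)$, so it is maximal (cf.\ \cite[Theorem 2.20]{Dic}).

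\subsection{Polynomials and their zeros}

\begin{definition}
A polynomial is \emph{singular} on a set if it vanishes there together with its gradient. A polynomial of degree $2d$ is \emph{coercive} if its leading form is positive definite. It is \emph{round} if it is coercive, nonnegative, and has a positive definite Hessian at each zero.

A set $Y$ is \emph{$k$-determining} if no nonzero polynomial of degree at most $k$ vanishes on $Y$. A finite set $Y$ is \emph{$k$-independent} if polynomials of degree at most $k$ take arbitrary values on $Y$.
\end{definition}

A round polynomial has finitely many zeros. Compactness and the implicit function theorem give the following statement.

\begin{lemma}\label{Lround}
Let $f_0$ be round, and fix sufficiently small disjoint balls centered at its zeros. There is $c>0$ such that every polynomial $f$ of degree $2d$ close enough to $f_0$ is coercive, exceeds $c$ outside the balls, has a positive definite Hessian on the balls, and has exactly one critical point $\crit_z(f)$ in the ball centered at $z$. This point and the value $\val_z(f):=f(\crit_z(f))$ are analytic in $f$. Their derivatives at $f_0$ in a direction $g$ are $-(\nabla^2f_0(z))^{-1}\nabla g(z)$ and $g(z)$, respectively.
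\end{lemma}

\begin{lemma}\label{Lci}
Let $F_1,\dots,F_k$ be real forms with complex zero set $V$. Suppose that every irreducible component of $V$ contains a point at which $\nabla F_1,\dots,\nabla F_k$ are linearly independent. Then every polynomial vanishing on $V$ lies in the ideal $(F_1,\dots,F_k)$. If all $F_a$ have degree $d$, then every polynomial of degree at most $2d$ that is singular on $V$ is a quadratic form in $F_1,\dots,F_k$, in a unique way.
\end{lemma}

\noindent{\bf Proof.} The ideal is a generically reduced complete intersection, so it is radical by the unmixedness theorem \cite[Chapter 18]{Eis}. For the second claim, write $h=\sum h_aF_a$ with $\deg h_a\le d$. On $V$ we have $0=\nabla h=\sum h_a\nabla F_a$. Thus each $h_a$ vanishes on $V$, and so it is a linear combination of $F_1,\dots,F_k$. Uniqueness holds because the $F_a$ are algebraically independent. $\ \Box$

\medskip
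We also use the following consequence of the Cohen--Macaulay property \cite[Chapter 18]{Eis}. If $M$ forms of positive degree in $M$ variables have no nonzero common complex zero, then they are algebraically independent, and the polynomial ring is a free module over the subring they generate.

\section{A Lower Estimate for the Dimensions of Maximal Faces}\label{S3}

\begin{theorem}\label{Tlow}
Let $d\ge2$, $n\ge d+2$, and let $K\subseteq\R^n$ be a closed convex cone with nonempty interior. Then $low_{2d}(K)\ge\binom{n+d-1}{d}$.
\end{theorem}

\noindent{\bf Proof.} Let $\mathcal F(f)$ be maximal, and put $Z:=Z_K(f)$ and $M:=\binom{n+d-1}d$. Suppose first that no nonzero form of degree $d$ vanishes on $Z$. Then forms of degree $d$ take arbitrary values at some $M$ points of $Z$. Multiplying them by the $d$-th power of a linear form that vanishes at none of these points, we get $\dim\mathcal F(f)\ge M$.

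Now let $q\ne0$ be a form of degree $d$ vanishing on $Z$. By maximality, $\mathcal F(f)=\mathcal F(q^2)$, and so $Z=Z_K(q^2)$.

Suppose that $q$ has constant sign on $K$, say $q\ge0$. Choose $a\in K$ with $q(a)>0$ and a linear form $L\ne0$ with $L(a)=0$. If $d$ is even, put $g:=L^d$. If $d$ is odd, then $K\ne\R^n$, and we put $g:=L^{d-1}L'$ with a nonzero linear form $L'$ that is nonnegative on $K$. In both cases $\mathcal F(qg)$ is a proper face strictly containing $\mathcal F(f)$, which is impossible.

Hence $q$ has opposite signs at two interior points $a,b$ of $K$. Every small translate of the segment $[a,b]$ meets $Z$, so the projection of $Z$ along $b-a$ contains an open subset of $\R^{n-1}$. Therefore
\[
\dim\mathcal F(f)\ge\binom{n+2d-2}{2d}\ge\binom{n+d-1}{d+1}=\frac{n-1}{d+1}\,M\ge M.\qquad\Box
\]

\section{An Asymptotically Matching Upper Estimate}\label{S4}

We shall construct a polynomial
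\[
f(x,v,y)=Q(v,y)+\varepsilon\sum_{a,b=0}^N\Lambda_{ab}\,G_a(x,v)\,G_b(x,v)
\]
in $N$ main variables $x$ and polylogarithmically many auxiliary variables $(v,y)$. The polynomial $Q$ confines the zeros to a short list of auxiliary values. Over one of these values, the equations $G_a=0$ have $\binom Nd$ solutions $x$. Over each of the others, they have $O(N^{d-1})$ solutions. Many of the resulting zeros are degenerate, and they determine $f$ up to a scalar factor and the matrix $\Lambda$. Finally, $Q$ is made slightly negative near two points. This creates $N+1$ further zeros, which determine $\Lambda$.

\subsection{Preliminary results: the auxiliary variables}

\begin{proposition}\label{Pgrid}
For every $t\ge1$ there are $m=O(t^3)$ and a round polynomial $P$ on $\R^m$ whose zero set is $s$-independent and is the disjoint union of sets $Y_0,Y_1,\dots,Y_t$ and three further points, where
\begin{itemize}
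\item[(a)] the polynomials of degree at most $2d$ singular on $Y_0$ form a space of dimension at most one;
\item[(b)] each of $Y_1,\dots,Y_t$ is $(2d-2)$-determining.
\end{itemize}
\end{proposition}

\noindent{\bf Proof.} Let $p$ be a prime, large in terms of $d$. Index the variables by $I:=[s+2]\times\mathbb Z_p$, with parts $I_i:=\{i\}\times\mathbb Z_p$, so that $m=(s+2)p$. Fix an index $*\in I_{s+1}$. Put $\sigma_k:=1+y_*$ for $k\in I_1$ and $\sigma_k:=1$ otherwise, and let
\[
q_k:=\prod_{j=0}^{d-1}(y_k-j\sigma_k),\qquad P_0:=\sum_{k\in I}q_k^2 .
\]
The common zeros of the $q_k$ form a grid $\Gamma$ of points $z(\alpha)$, $\alpha\in\{0,\dots,d-1\}^I$, given by $y_k=\alpha_k\sigma_k$. There are no common complex zeros at infinity. On $\Gamma$ the Jacobian $J=(\partial_lq_k)_{k,l}$ is invertible. It is diagonal except for the entries $J_{k*}$, $k\in I_1$, and such an entry vanishes when $\alpha_k=0$. In particular, $P_0$ is round.

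For $\beta\in\{0,\dots,d-1\}^I$, the polynomial $E_\beta:=\prod_k\prod_{0\le j<\beta_k}(y_k-j\sigma_k)$ has degree $|\beta|:=\sum\beta_k$. Its value at $z(\alpha)$ is positive if $\alpha\ge\beta$ and zero otherwise. Hence
\[
\Gamma_0:=\{z(\alpha):|\alpha|\le s\}
\]
is $s$-independent. Reduction modulo the $q_k$ shows that a polynomial of degree at most $s$ agrees on $\Gamma$ with a combination of the $|\Gamma_0|$ monomials $y^\beta$ with $|\beta|\le s$ and all $\beta_k<d$. Consequently,
\begin{equation}\label{ext}
\deg\varphi\le s,\quad\varphi|_{\Gamma_0}=0\quad\Longrightarrow\quad\varphi|_\Gamma=0 .
\end{equation}

We identify subsets of $I$ with their indicator vectors, and write $\gamma+l$, $\gamma-l$ for the addition and subtraction of a unit vector. We have $z(\delta)=\mathbf 1_\delta$ unless $\delta$ contains both $*$ and an element of $I_1$. If $|\delta|=s$ and $\deg\varphi\le s$, the coefficient of $y^\delta$ in $\varphi$ equals
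\begin{equation}\label{diff}
\sum_{\delta'\subseteq\delta}(-1)^{|\delta\setminus\delta'|}\varphi(\mathbf 1_{\delta'}).
\end{equation}

A greedy choice gives a Sidon set $\Omega\subset\mathbb Z_p$, that is, a set whose nonzero differences are all distinct, with $|\Omega|\ge p^{1/3}/2$. Let $\mathcal D$ be the family of sets $\{(1,a_1),\dots,(s,a_s)\}$ with $a_1+\dots+a_s\in\Omega$, and put
\[
\Gamma_1:=\Gamma_0\setminus\{z(\gamma):\gamma\in\mathcal D\}.
\]
Since $|\mathcal D|=|\Omega|\,p^{2d-2}$, we can choose $p=O(t^3)$ so that
\begin{equation}\label{many}
|\mathcal D|\ge t\binom{m+2d-2}{2d-2}+3 .
\end{equation}

By Lemma~\ref{Lround} and the independence of $\Gamma_0$, the equations $\val_z(P)=0$, $z\in\Gamma_0$, define near $P_0$ a connected analytic manifold $\mathcal M$. Its tangent space $\mathcal T$ at $P_0$ consists of the polynomials of degree at most $2d$ vanishing on $\Gamma_0$. For $P\in\mathcal M$, put $\Gamma_i(P):=\{\crit_z(P):z\in\Gamma_i\}$, $i=0,1$. We take $\mathcal M$ so small that $\Gamma_0(P)$ is always $s$-independent.

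\medskip
\emph{Step 1. A polynomial $h=\sum h_\alpha y^\alpha$ of degree at most $2d$ that is singular on $\Gamma_1$ is a quadratic form in the $q_k$.}

Fix $\gamma\in\mathcal D$. For $l\notin\gamma$, let $j$ be the element of $\gamma$ in $I_2$ if $l\in I_1$, and the element of $\gamma$ in $I_1$ otherwise. The indicator vectors of all subsets of $\gamma+l-j$ lie in $\Gamma_1$. Applying (\ref{diff}) to $\partial_jh$, we get $h_{\gamma+l}=0$. In particular, $h_{\gamma+*}=0$.

Next let $j\in\gamma$ be arbitrary. The points $z(\delta)$, $\delta\subseteq\gamma-j$, are the vertices of a box in $\{y_*=0\}$, and the points $z(\delta+*)$ are the vertices of a box in $\{y_*=1\}$. All of them lie in $\Gamma_1$. The alternating sums of $\partial_jh$ over the two boxes give
\[
h_\gamma+\sum_{l\in\gamma-j}\sigma_l\,h_{\gamma+l}=0\qquad\text{for }y_*=0\text{ and for }y_*=1 .
\]
The equations with $y_*=0$ show that the coefficients $h_{\gamma+l}$, $l\in\gamma$, are equal. Comparing the two equations for $j\in I_2$ shows that they are zero. Then $h_\gamma=0$ as well.

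The polynomials $\partial_lh$, $l\in I$, and $2d\,h-\sum y_l\partial_lh$ have degree at most $s$ and vanish on $\Gamma_1$. We have shown that none of them contains a monomial $y^\gamma$ with $\gamma\in\mathcal D$. By (\ref{diff}) they vanish on $\Gamma_0$, and by (\ref{ext}) on $\Gamma$. Thus $h$ is singular on $\Gamma$, and Lemma~\ref{Lci} applies after homogenization.

\medskip
\emph{Step 2. For some $P\in\mathcal M$, the set $\Gamma_1(P)$ has property (a).}

For $l=(i,a)\in I$, define the \emph{block}
\[
B_l:=\{l\}\cup\{(s+2,\,a+3^{is+j}):j\in[s]\}.
\]
For large $p$, the number $0$ and the powers of $3$ occurring here form a Sidon set in $\mathbb Z_p$. Hence each block has $2d$ elements, and two distinct blocks share at most one. The hypergraph of blocks is connected, because it covers $I$, it is invariant under $\mathbb Z_p$, and each block has at least two elements in $I_{s+2}$.

Put $g:=\sum_ly^{B_l}\in\mathcal T$, and let $P_\varepsilon$ be a curve in $\mathcal M$ through $P_0$ with velocity $g$. Suppose that (a) fails for all $\Gamma_1(P_\varepsilon)$. Fix an inner product on polynomials, and choose $h_\varepsilon$ of norm one, orthogonal to $P_\varepsilon$ and singular on $\Gamma_1(P_\varepsilon)$. Along a sequence $\varepsilon\to0$ the $h_\varepsilon$ converge. By Step~1 the limit is $\sum\lambda_{kl}q_kq_l$, where $\lambda$ is symmetric and is not a scalar matrix.

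At $z\in\Gamma_1$, the Hessians of this limit and of $P_0$ are $2J^\top\lambda J$ and $2J^\top J$. Expanding $\nabla h_\varepsilon(\crit_z(P_\varepsilon))=0$ by Lemma~\ref{Lround}, we obtain
\[
\varepsilon^{-1}\nabla h_\varepsilon(z)\ \longrightarrow\ \omega(z):=J^\top\lambda\,(J^\top)^{-1}\nabla g(z),\qquad z\in\Gamma_1 .
\]
Let $\beta\subset I$ have $2d$ elements, at most one of them outside $I_{s+2}$. The indicator vectors of its proper subsets lie in $\Gamma_1$. For each $k\in\beta$, formula (\ref{diff}) with $\varphi=\partial_kh_\varepsilon$ and $\delta=\beta-k$ gives the coefficient of $y^\beta$ in $h_\varepsilon$. Since $\nabla g$ vanishes at points with fewer than $s$ nonzero coordinates, it follows in the limit that
\begin{equation}\label{curl}
\omega_k(\mathbf 1_{\beta-k})\ \text{ does not depend on }k\in\beta .
\end{equation}

Let $k\ne l$. After interchanging them if necessary, we have $k\notin B_l$. Take $\beta=B_l-l+k$ and $j\in B_l-l$. The set $\beta-j$ contains $k$ and at least two elements of $B_l$, so it lies in no block, and $\omega(\mathbf 1_{\beta-j})=0$. At $\mathbf 1_{\beta-k}$ the matrix $J$ is diagonal and $\nabla g$ is the unit vector $e_l$, so $\omega_k=J_{kk}\lambda_{kl}/J_{ll}$. By (\ref{curl}), $\lambda_{kl}=0$. Thus $\lambda$ is diagonal.

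Now take $\beta=B_l$. At $\mathbf 1_{\beta-j}$, $j\in\beta$, we have $\nabla g=e_j$ and $J^\top e_j=J_{jj}e_j$, so $\omega_j=\lambda_{jj}$. By (\ref{curl}) and connectedness, $\lambda$ is scalar. This is a contradiction.

\medskip
\emph{Step 3. The map $P\mapsto(\crit_{z(\gamma)}(P))_{\gamma\in\mathcal D}$ on $\mathcal M$ is a submersion at $P_0$.}

By Lemma~\ref{Lround}, we must show that a relation
\[
\sum_{\gamma\in\mathcal D}\sum_{k\in I}c_{\gamma,k}\,\partial_kg(\mathbf 1_\gamma)=0\quad\text{for all }g\in\mathcal T
\]
is trivial. Call $(\gamma,k)$ an \emph{exchange} if $k\notin\gamma$ and $\gamma+k$ contains a second member of $\mathcal D$. This member is then obtained by putting $k$ in place of the element of $\gamma$ in the same part. If $k\notin\gamma$ and $(\gamma,k)$ is not an exchange, then $g=y_ky^\gamma$ gives $c_{\gamma,k}=0$. This covers $k=*$.

Let $(\gamma,k)$ be an exchange, and choose $j\in\gamma$ outside the part of $k$. The polynomial $g=y_k(y_k-\sigma_k)y^{\gamma-j}\in\mathcal T$ gives $\sum_{\gamma'\supset\gamma-j}c_{\gamma',k}=0$. Putting $k$ into any of these $\gamma'$ changes its sum $a_1+\dots+a_s$ by the same nonzero amount. By the Sidon property, only $\gamma'=\gamma$ forms an exchange with $k$. Hence $c_{\gamma,k}=0$.

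Finally, for $k\in\gamma$ take $g=(y_k-\sigma_k)y^\gamma\in\mathcal T$. Apart from $c_{\gamma,k}$, the resulting equation involves only coefficients $c_{\gamma',l}$ with $l\notin\gamma'$. So $c_{\gamma,k}=0$.

\medskip
\emph{Step 4. The choice of $P$.}

By (\ref{many}), we can select in $\mathcal D$ three members and, disjointly from them, $t$ disjoint families of size $\binom{m+2d-2}{2d-2}$. For $P\in\mathcal M$ they give three points and sets $Y_1,\dots,Y_t$ in $\Gamma_0(P)$. Let $Y_0\supseteq\Gamma_1(P)$ be the rest of $\Gamma_0(P)$.

The failure of (a) or (b) is expressed by the vanishing of determinants that are analytic on $\mathcal M$. By Steps 2 and 3, both properties hold on a dense subset of $\mathcal M$. The polynomial $\sum_{|\beta|=2d}E_\beta\in\mathcal T$ is positive on $\Gamma\setminus\Gamma_0$. Therefore the open subset of $\mathcal M$ on which $\val_z(P)>0$ for all $z\in\Gamma\setminus\Gamma_0$ is nonempty. Its members are round with zero set $\Gamma_0(P)$, and one of them satisfies (a) and (b). $\ \Box$

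\medskip
Properties (a) and (b) persist under small displacements of the points. The next proposition attaches to each zero of $P$ an arbitrarily prescribed value of further variables $v$.

\begin{proposition}\label{Pattach}
Let $P$ be round on $\R^m$, with an $s$-independent zero set $\{y^a\}$, and let vectors $v^a\in\R^k$ be given. There is a smooth family of polynomials $Q_\theta(v,y)$ of degree $2d$, defined for $\theta=(\theta_a)$ near $0$, and there are smooth functions $y^a(\theta)$ such that:
\begin{itemize}
\item $Q_0$ is round, with zero set $\{(v^a,y^a(0))\}$;
\item $(v^a,y^a(\theta))$ is a critical point of $Q_\theta$ with value $-\theta_a$.
\end{itemize}
The points $y^a(0)$ can be taken arbitrarily close to $y^a$.
\end{proposition}

\noindent{\bf Proof.} Put $\Psi(v):=|v|^{2d}+|v|^2$ and
\[
R(v,y):=\Psi(v)-\langle v,\psi(y)\rangle+\chi(y),\qquad Q:=P+\delta R,
\]
where $\chi$ and the components of $\psi$ have degree at most $s$. For small $\delta$ and bounded $(\psi,\chi)$, the equation $\nabla_yQ(v^a,y)=0$ has an analytic solution $\eta^a(\delta,\psi,\chi)=y^a+O(\delta)$. Since $P(\eta^a)=O(\delta^2)$, the equations
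\[
\psi(\eta^a)=\nabla\Psi(v^a),\qquad\delta^{-1}P(\eta^a)+R(v^a,\eta^a)=-\bar\theta_a
\]
extend analytically to $\delta=0$. There they prescribe the values of $\psi$ and $\chi$ at the points $y^a$, and this is a surjective linear system. The implicit function theorem gives a solution $(\psi,\chi)$ that is smooth in $(\delta,\bar\theta)$ near $(0,0)$. Fix a small $\delta>0$ and put $\theta:=\delta\bar\theta$ and $y^a(\theta):=\eta^a$. The second assertion follows.

Let $\theta=0$. Young's inequality gives $R\ge\frac12|v|^{2d}-C(1+|y|^{2d})$, uniformly for small $\delta$. Hence, for small $\delta$, the polynomial $Q$ is coercive, and it is positive when $y$ lies outside fixed small balls around the $y^a$. The Hessian of $R$ in $v$ is positive definite, so $\min_vR$ is smooth in $(y,\psi,\chi)$. For small $\delta$, the function $\min_vQ=P+\delta\min_vR$ therefore has a positive definite Hessian on each ball. It has the critical point $\eta^a$ with value $0$, and the minimizing $v$ at this point is $v^a$. Thus $Q_0$ is nonnegative with the stated zeros. Its Hessian at them is positive definite by the Schur complement criterion. $\ \Box$

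\subsection{Preliminary results: the main variables}

Let $N\ge2d$, and let $A$ be an $N\times r$ matrix of zeros and ones with the following properties. Its first column consists of ones. For every $T\subseteq[N]$ with $|T|\le2d$ and every $i\in T$, some column $c(i)$ has a one in row $i$ and zeros in the other rows of $T$. Such a matrix exists with $r=O(\log N)$: if the remaining entries are random, the probability of failure is at most $N^{2d}(1-4^{-d})^{r-1}$. For each $T$ we fix such columns and denote their set by $c(T)$.

Write $v=(u,w)\in\R^r\times\R^3$ and $\ell_i(u):=\sum_cA_{ic}u_c$. For $|T|\le2d$, the forms $\ell_i$, $i\in T$, and $u_c$, $c\notin c(T)$, are coordinates on $\R^r$, since
\begin{equation}\label{coord}
u_{c(i)}=\ell_i-\sum_{c\notin c(T)}A_{ic}u_c .
\end{equation}
Fix rational numbers $1=\rho_1<\dots<\rho_{d-1}<1+1/d$. For $x\in\R^N$ and $i\in[N]$, put
\[
H_i:=\prod_{k=1}^{d-1}(x_i-\rho_k\ell_i),\quad G_i:=x_iH_i,\quad
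G_0:=w_2^{d-2}\sum_{j=1}^Nx_j\ell_j-w_1w_2^{d-1}+w_3^d .
\]
The components of $G:=(G_0,\dots,G_N)$ are forms of degree $d$ in $(x,v)$. For a symmetric matrix $\Lambda$ we write $\Lambda[G]:=\sum\Lambda_{ab}G_aG_b$.

Let $S,W\subseteq[N]$ be disjoint and possibly empty, with $|S|\le d-1$ and $|S\cup W|\le2d$, and let $\kappa\in\{\rho_1,\dots,\rho_{d-1}\}^S$. Denote by $X(S,\kappa,W)$ the set of real points $(x,v)$ with
\[
x_i=\kappa_i\ell_i\ \ (i\in S),\quad x_i=0\ \ (i\notin S),\quad\ell_j=0\ \ (j\in W),\quad w_2\ne0,\quad G_0=0 .
\]
The map $G$ vanishes on each of these sets. The next lemma shows that a small number of values of $v$ suffices to sample all of them.

\begin{lemma}\label{Lsample}
One can choose in each $X(S,\kappa,W)$ finitely many \emph{sample points}, all with $x_S\neq0$, so that:
\begin{itemize}
\item[(a)] a polynomial of degree at most $2d$ vanishing at the sample points of $X(S,\kappa,W)$ vanishes on $X(S,\kappa,W)$;
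\item[(b)] the set $\mathcal V$ of the $v$-components of all sample points has $O(r^{4d})$ elements;
\item[(c)] if $v\in\mathcal V$ and $G(x,v)=0$, then $x$ has at most $d-1$ nonzero coordinates.
\end{itemize}
\end{lemma}

\noindent{\bf Proof.} Put $T:=S\cup W$. The set $X(S,\kappa,W)$ is freely parametrized by $\ell_i$ $(i\in S)$, $u_c$ $(c\notin c(T))$, $w_2\ne0$ and $w_3$, with
\[
w_1=w_2^{1-d}\Bigl(w_2^{d-2}\sum_{i\in S}\kappa_i\ell_i^2+w_3^d\Bigr).
\]
Choose disjoint sets $\Theta_1,\dots,\Theta_r\subset\R$, each with $2d^2+1$ elements, whose union is algebraically independent over $\mathbb Q$. For every set $C$ of at most $2d$ columns outside $c(T)$, take as sample points all points with parameters
\[
\ell_i\in\Theta_{c(i)}\ (i\in S),\quad u_c\in\Theta_c\ (c\in C),\quad u_c=0\ (c\notin C\cup c(T)),\quad w_2,w_3\in[2d^2+1].
\]

(a) After multiplication by $w_2^{2d(d-1)}$, a polynomial of degree at most $2d$ becomes a polynomial of degree at most $2d^2$ in the parameters. Each of its monomials involves at most $2d$ of the $u_c$. Its vanishing at the sample points associated with $C$ forces the vanishing of every monomial whose variables $u_c$ have indices in $C$. So it is zero.

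(b) By (\ref{coord}), $v$ is determined by the at most $4d$ columns in $c(T)\cup C$, the entries $A_{ic}$ with $i\in T$, $c\in C$, and $O(1)$ further choices.

(c) Let $v$ come from a sample point of $X(S,\kappa,W)$, and let $S'$ be the support of $x$. For $i\in S'$ we have $x_i=\kappa_i'\ell_i\ne0$, where $\kappa'_i$ is one of the $\rho_k$. The equation $G_0=0$ gives
\[
\sum_{i\in S'}\kappa'_i\ell_i^2=\sum_{i\in S}\kappa_i\ell_i^2 .
\]
By (\ref{coord}), each $\ell_i$, $i\in S'$, is a nonzero integer linear form in the algebraically independent numbers $\ell_j$ $(j\in S)$ and $u_c$ $(c\in C)$. So the equality is an identity of quadratic forms in these parameters. Taking traces, we obtain $|S'|\le\sum_{i\in S}\kappa_i\le(d-1)(1+1/d)<d$. $\ \Box$

\medskip
For $\tau\in\R$, let $v(\tau)$ be the point with $u=(1,0,\dots,0)$ and $w=(\tau,1,0)$. At this point all $\ell_i$ equal $1$, and
\begin{equation}\label{sym}
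G_0=\sum_ix_i-\tau,\qquad G_i=\pi(x_i),\qquad\text{where }\ \pi(\xi):=\xi\prod_{k=1}^{d-1}(\xi-\rho_k).
\end{equation}
By the choice of the $\rho_k$, for $\tau\in\{0,1,d\}$ the solutions of $G(x,v(\tau))=0$ are exactly the vectors $\mathbf 1_T$ with $|T|=\tau$.

\begin{proposition}\label{Prigid}
Let $Y_v\subset\R^m$, $v\in\mathcal V$, be $(2d-2)$-determining sets, and let $\bar y\in\R^m$. Suppose that a polynomial $h(x,v,y)$ of degree at most $2d$ satisfies the following conditions:
\begin{itemize}
\item[(i)] $h(0,0,y)=0$ for all $y$;
\item[(ii)] for $v\in\mathcal V$ and $y\in Y_v$, the polynomial $h(\cdot,v,y)$ is nonnegative, and $h$ is singular at every $(x,v,y)$ with $G(x,v)=0$;
\item[(iii)] $h$ is singular at $(\mathbf 1_T,v(d),\bar y)$ whenever $|T|=d$.
\end{itemize}
Then $h=\Lambda[G]$ for a symmetric matrix $\Lambda$.
\end{proposition}

\noindent{\bf Proof.} By (i), $h$ has degree at most $2d-1$ in $y$, and the coefficients of the monomials of degree $2d-1$ in $y$ are linear forms in $(x,v)$. Let $(x,v)$ be a sample point. The partial derivatives of $h(x,v,\cdot)$ have degree at most $2d-2$ and vanish on $Y_v$, so $h(x,v,\cdot)=0$. By Lemma~\ref{Lsample}(a), the linear forms just mentioned vanish on all the sets $X(S,\kappa,\emptyset)$. These sets span the $(x,v)$-space, so $h$ has degree at most $2d-2$ in $y$. Now (ii) and Lemma~\ref{Lsample}(a), applied to all partial derivatives, show that
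\begin{equation}\label{sing}
h\text{ is singular on every set }X(S,\kappa,\emptyset)\times\R^m .
\end{equation}

For $T\subseteq[N]$, let $L_T$ be the subspace of the $(x,v,y)$-space on which $x_i=0$ for $i\notin T$. We treat these subspaces in order of increasing $|T|$.

On $L_T$ we shall apply Lemma~\ref{Lci} to systems consisting of $G_0$, one of $x_i,H_i,G_i$ for each $i\in T$, and possibly some forms $\ell_j$ with $j\notin T$. At most $2d$ indices will be involved in all. A component of the zero set is obtained by choosing one linear factor for each $i\in T$. Indeed, $G_0$ remains irreducible on the resulting linear space, because it has degree one in $w_1$ with coprime coefficients. The corresponding real set $X(S,\kappa,W)\times\R^m$ is Zariski dense in this component. The gradients are independent where $w_2\ne0$ and $\ell_i\ne0$ for $i\in T$. So the hypothesis of Lemma~\ref{Lci} holds for all these systems.

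\medskip
\emph{Case $|T|\le d-1$.} By (\ref{sing}) and Lemma~\ref{Lci}, $h|_{L_T}$ is a quadratic form in $G_a$, $a\in T\cup\{0\}$. By uniqueness, these forms are compatible with restriction to smaller $T$. Hence there is $\Lambda$ such that
\[
D:=h-\Lambda[G]
\]
vanishes on all these $L_T$. If $d=2$, the entries $\Lambda_{ij}$ with distinct $i,j\in[N]$ are still arbitrary. Note that (\ref{sing}) and (iii) also hold for $D$.

\medskip
\emph{Case $|T|=d$.} Here $D|_{L_T}=x_T\varphi$ with $\deg\varphi\le d$. For $i\in T$, the derivative of $D$ in $x_i$ vanishes on all the sets $X(T\setminus\{i\},\kappa,\emptyset)\times\R^m$, and therefore so does $\varphi$. By Lemma~\ref{Lci},
\[
\varphi\in\bigcap_{i\in T}\bigl(G_0,\ x_i,\ H_j\ (j\in T\setminus\{i\})\bigr).
\]
The forms $x_i,H_i$ $(i\in T)$, $u_c$ $(c\notin c(T))$, $w_1,w_2,G_0,y_1,\dots,y_m$ are $\dim L_T$ in number and have no nonzero common complex zero. So the polynomial ring of $L_T$ is free over the polynomial ring they generate. The intersection can therefore be computed as an intersection of monomial ideals in these forms. It is generated by $G_0$, $x_T$, the products $x_iH_i=G_i$, and the products $H_iH_j$ with $i\ne j$.

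The last products have degree $2d-2$, so they can contribute to $\varphi$ only if $d=2$. In that case $x_TH_iH_j=G_iG_j$, and we remove this term by the choice of $\Lambda_{ij}$. This affects no other $L_{T'}$ with $|T'|\le2$. Thus, for every $d$,
\[
\varphi=b\,x_T+\sum_{a\in T\cup\{0\}}b_aG_a
\]
with constants $b,b_a$. By (iii), $\varphi$ is singular at $(\mathbf 1_T,v(d),\bar y)$. There $x_T=1$, while the $G_a$ vanish and have independent gradients on $L_T$. Hence $\varphi=0$.

\medskip
\emph{Case $|T|>d$.} Suppose that $D\ne0$, and take a minimal $T$ with $D|_{L_T}\ne0$. Then $D|_{L_T}=x_T\varphi$, where $d<|T|\le2d$ and $\deg\varphi\le2d-|T|\le d-1$. In the coordinates (\ref{coord}), write
\[
\varphi=\sum_{i\in T}b_iH_i+\varphi',
\]
where $\varphi'$ contains none of the monomials $\ell_i^{d-1}$. We claim that $\varphi'=0$.

Suppose that $\varphi'$ contains a monomial $M$. Let $S$ be the set of $i\in T$ for which $\ell_i$ divides $M$. If there is no such $i$, take instead $S=\{i\}\subset T$, with $x_i$ dividing $M$ whenever this is possible. Put $W:=T\setminus S$, and let $x^\beta$ be the part of $M$ in the variables $x_j$, $j\in W$. In all cases
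\[
1\le|S|\le d-1,\qquad|\beta|\le d-1-|S|<|W| .
\]

Let $(x,v)$ be a sample point of some $X(S,\kappa,W)$, let $y\in Y_v$, and let $\xi\in\R^N$ be supported on $W$. Then $G_j(x+\xi,v)=\xi_j^d$ for $j\in W$, and the other components of $G(x+\xi,v)$ vanish. By (ii),
\[
0\le h(x+\xi,v,y)=x_S\,\xi_W\,\varphi(x+\xi,v,y)+(\text{a form of degree }2d\text{ in }\xi).
\]
The first summand has degree less than $2d$ in $\xi$. If it is nonzero, its lowest homogeneous part must be nonnegative. This part is divisible by every $\xi_j$, $j\in W$, and hence by every $\xi_j^2$. Therefore $\varphi(x+\xi,v,y)$ has no term of degree less than $|W|$ in $\xi$.

Regard $\varphi$ as a polynomial in $x_j$, $j\in W$, and let $\varphi_\beta$ be the coefficient of $x^\beta$. It is a polynomial on $L_S$ that vanishes at all the points $(x,v,y)$ just considered. Hence it vanishes on $X(S,\kappa,W)\times\R^m$ for every $\kappa$. By Lemma~\ref{Lci}, it lies in the ideal generated by $G_0$, $H_i$ $(i\in S)$ and $\ell_j$ $(j\in W)$. Since its degree is at most $d-1$, it becomes a linear combination of the $H_i$, $i\in S$, when we put $\ell_j=0$ for $j\in W$.

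The same holds for the coefficient $\varphi'_\beta$, because this substitution turns $H_j$, $j\in W$, into $x_j^{d-1}$, and $|\beta|<d-1$. But $\varphi'_\beta$ contains no monomial $\ell_i^{d-1}$, so the linear combination is zero. This is impossible, since the monomial $M/x^\beta$ survives the substitution. The claim is proved.

Thus $\varphi=\sum b_iH_i\ne0$, which forces $|T|=d+1$, and
\[
D|_{L_T}=\sum_{i\in T}b_i\,x_{T\setminus\{i\}}G_i .
\]
The derivative in $x_i$ at $(\mathbf 1_{T\setminus\{i\}},v(d),\bar y)$ equals $b_i\pi'(0)$. By (iii), all $b_i$ vanish. This contradiction shows that $D=0$. $\ \Box$

\medskip
The last lemma prepares the zeros that will determine $\Lambda$.

\begin{lemma}\label{Lspecial}
For small $\eta>0$, put $\hat v^0:=v(\eta)$ and $\hat v^1=\dots=\hat v^N:=v(1+\eta)$. Then $|G(\cdot,\hat v^0)|^2$ has a unique global minimizer $\hat x^0$, and $|G(\cdot,\hat v^1)|^2$ has exactly $N$ global minimizers $\hat x^1,\dots,\hat x^N$. The Hessians at these points are positive definite. The vectors $G(\hat x^a,\hat v^a)$, $0\le a\le N$, form a basis of $\R^{N+1}$, and the differential of $G$ is surjective at each $(\hat x^a,\hat v^a)$.
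\end{lemma}

\noindent{\bf Proof.} By (\ref{sym}), for $\eta=0$ the two polynomials are round, with zeros $0$ and $e_1,\dots,e_N$, respectively. The assertions about minimizers and Hessians follow from Lemma~\ref{Lround} and the symmetry in $x_1,\dots,x_N$.

For small $\eta>0$, the vector $G(\hat x^a,\hat v^a)$ is nonzero, since neither $\eta$ nor $1+\eta$ is a sum of roots of $\pi$. It satisfies the stationarity conditions $G_0+\pi'(\hat x^a_j)G_j=0$, $j\in[N]$. So it is a nonzero multiple of
\[
\bigl(1,\,-1/\pi'(\hat x^a_1),\,\dots,\,-1/\pi'(\hat x^a_N)\bigr).
\]
As $\eta\to0$, these vectors tend to vectors $\nu^a$ with $\nu^0_0=1$ and $\nu^i-\nu^0=(1/\pi'(0)-1/\pi'(1))e_i$. The numbers $\pi'(0)$ and $\pi'(1)$ have opposite signs, because $0$ and $1$ are consecutive simple roots. Hence the $\nu^a$ form a basis.

Finally, the Jacobian of $G$ in the variables $(w_1,x)$ is triangular, with diagonal entries $-1$ and $\pi'(\hat x^a_j)\ne0$. $\ \Box$

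\subsection{Estimation of $low_{2d}(K)$}

\begin{theorem}\label{Tform}
For every $d\ge2$ there are constants $C$ and $n_0$ such that, for all $n\ge n_0$, the cone of nonnegative forms of degree $2d$ in $n$ variables has an exposed ray generated by a form with at most
\[
\binom nd+C\,n^{d-1}(\log n)^{24d^2}
\]
real projective zeros.
\end{theorem}

\noindent{\bf Proof.} Choose a matrix $A$ as above with $n$ rows and $r=O(\log n)$ columns. Let $t=O(r^{4d})$ be the bound in Lemma~\ref{Lsample}(b), and take $P$ and $m=O(r^{12d})$ from Proposition~\ref{Pgrid}. Put $N:=n-r-m-4$, which is at least $2d$ for large $n$, and keep the first $N$ rows of $A$. There are now $n-1$ variables $(x,v,y)$.

Rename $|\mathcal V|$ of the sets $Y_1,\dots,Y_t$ as $Y_v$, $v\in\mathcal V$, and merge the others into $Y_0$. Apply Proposition~\ref{Pattach}, attaching the vector $0$ to the points of $Y_0$, the vector $v$ to the points of $Y_v$, and the vectors $v(d)$, $\hat v^0$, $\hat v^1$ to the three remaining points. We take all displacements of the points so small that properties (a) and (b) of Proposition~\ref{Pgrid} persist, and we keep the names $Y_0$, $Y_v$ for the displaced sets. Call the last two zeros of $Q_0$ \emph{special} and all the others \emph{ordinary}.

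Put $\mu_a:=|G(\hat x^a,\hat v^a)|^2$, so that $\mu_1=\dots=\mu_N$. Let $Q^\varepsilon$ be the member of the family $Q_\theta$ whose critical values are $-\varepsilon\mu_0$ and $-\varepsilon\mu_1$ at the special points and $0$ at the ordinary ones. We look for $f$ in the form
\[
f:=Q^\varepsilon(v,y)+\varepsilon\,\Lambda[G(x,v)],
\]
where $\varepsilon>0$ is small and $\Lambda$ is close to the identity matrix $\mathrm{Id}$.

\medskip
\emph{The choice of $\Lambda$.} Apply Lemma~\ref{Lround} to the round polynomials $|G(\cdot,\hat v^a)|^2-\mu_a$. For $(\Lambda,v)$ near $(\mathrm{Id},\hat v^a)$, the polynomial $\Lambda[G(\cdot,v)]$ has a strict local minimum near $\hat x^a$, with a smooth value $\phi_a(\Lambda,v)$. Its global minimum is attained only at such local minima. It equals $\phi_0$ for $v$ near $\hat v^0$, and $\min_{a\ge1}\phi_a$ for $v$ near $\hat v^1$.

Fix small balls around the two special zeros of $Q_0$. For small $\varepsilon$, each function $Q^\varepsilon(v,y)+\varepsilon\phi_a(\Lambda,v)$ has a positive definite Hessian on the corresponding ball and attains its minimum $M_a(\varepsilon,\Lambda)$ in the interior. The function $M_a$ is smooth, and
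\[
M_a(0,\Lambda)=0,\qquad\partial_\varepsilon M_a(0,\Lambda)=\phi_a(\Lambda,\hat v^a)-\mu_a .
\]
So $(M_a/\varepsilon)_{a=0}^N$ extends smoothly to $\varepsilon=0$ and vanishes at $(0,\mathrm{Id})$. Its derivative in $\Lambda$ at this point is
\[
\dot\Lambda\longmapsto\bigl(\dot\Lambda[G(\hat x^a,\hat v^a)]\bigr)_{a=0}^N,
\]
which is surjective by Lemma~\ref{Lspecial}. Hence there are matrices $\Lambda(\varepsilon)\to\mathrm{Id}$ for which all $M_a$ vanish. Fix a small $\varepsilon>0$ and the positive definite matrix $\Lambda=\Lambda(\varepsilon)$.

\medskip
\emph{The zeros of $f$.} When $(v,y)$ lies in one of the two balls, $f$ is nonnegative by the choice of $\Lambda$. It has exactly $N+1$ such zeros, $z^0,\dots,z^N$. Their $(x,v)$-components are close to $(\hat x^a,\hat v^a)$. Thus the vectors $G(z^a)$ form a basis, and the differential of $G$ is surjective at each $z^a$.

Outside the two balls, $Q^\varepsilon$ is nonnegative and vanishes only at its ordinary critical points, by Lemma~\ref{Lround}. So $f\ge0$ everywhere, and its remaining zeros are the points $(x,v,y)$ with $(v,y)$ ordinary and $G(x,v)=0$.

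The ordinary point carrying $v(d)$ gives $\binom Nd$ zeros. A point of $Y_0$ gives only the zero with $x=0$. Every other ordinary point gives $O(N^{d-1})$ zeros, by Lemma~\ref{Lsample}(c) and because each $x_i$ has at most $d$ possible values. The zero set of $P$ is $s$-independent, so it has $O(m^s)=O((\log n)^{24d^2})$ elements. This gives the required bound on the number of zeros.

The polynomial $f$ is coercive, since $Q^\varepsilon$ is coercive and $G_i(x,0)=x_i^d$. Its homogenization is therefore a nonnegative form in $n$ variables with no further projective zeros.

\medskip
\emph{Exposedness.} Let $h\ge0$ have degree at most $2d$ and vanish at the zeros of $f$. Then $h$ is singular at them. Both $h(0,0,\cdot)$ and $Q^\varepsilon(0,\cdot)\ne0$ are singular on $Y_0$, so $h(0,0,\cdot)=c\,Q^\varepsilon(0,\cdot)$ for some $c$.

Since $Q^\varepsilon$ is singular at all ordinary points, $h-cQ^\varepsilon$ satisfies the hypotheses of Proposition~\ref{Prigid}. Consequently, $h-cf=\Lambda'[G]$ for a symmetric matrix $\Lambda'$. This polynomial is singular at each $z^a$, where the differential of $G$ is surjective. Hence $\Lambda'G(z^a)=0$ for $a=0,\dots,N$. These vectors $G(z^a)$ form a basis, so $\Lambda'=0$ and $h=cf$. $\ \Box$

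\medskip
We can now prove the main result.

\begin{theorem}\label{Tmain}
For every $d\ge2$ there are constants $C$ and $n_0$ such that, for all $n\ge n_0$ and every closed convex cone $K\subseteq\R^n$ with nonempty interior,
\[
\binom{n+d-1}{d}\ \le\ low_{2d}(K)\ \le\ \binom nd+C\,n^{d-1}(\log n)^{24d^2}.
\]
Moreover, $\CP_{2d}(K)$ has a polyhedral maximal face whose number of extreme rays satisfies the upper bound.
\end{theorem}

\noindent{\bf Proof.} The lower estimate is Theorem~\ref{Tlow}. Let $f$ be the form of Theorem~\ref{Tform}. Its projective zeros are represented by finitely many points of an affine hyperplane not containing the origin. An invertible linear map sends all these points into any given neighborhood of a nonzero vector. After a linear change of variables, we may therefore assume that they lie in the interior of $K$.

Let $h\in\COP_{2d}(K)$ vanish on $Z_K(f)$. Since $h$ has even degree, it is nonnegative near every zero of $f$ on the unit sphere. By compactness, $f+\delta h\ge0$ on $\R^n$ for small $\delta>0$. This form vanishes at all zeros of $f$, so it is a multiple of $f$. Hence so is $h$.

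Thus $f$ generates an exposed ray of $\COP_{2d}(K)$, and $\mathcal F(f)$ is a maximal face. It has one generator for each projective zero of $f$. $\ \Box$

\begin{corollary}
For fixed $d\ge2$ and $n\to\infty$, the least number of real projective zeros of a form generating an exposed ray of the cone of nonnegative forms of degree $2d$ in $n$ variables is $(1+o(1))\,n^d/d!$.
\end{corollary}

\noindent{\bf Proof.} For such a form $f$, the face $\mathcal F(f)$ of $\CP_{2d}(\R^n)$ is maximal, and its dimension does not exceed the number of zeros. Apply Theorems~\ref{Tlow} and~\ref{Tform}. $\ \Box$

\section{Conclusion}\label{S5}

For each fixed $d\ge2$, we have shown that $low_{2d}(K)=(1+o(1))\,n^d/d!$ as $n\to\infty$, uniformly over closed convex cones $K\subseteq\R^n$ with nonempty interior. Together with the matrix results of \cite{KT}, this gives the leading term for the completely positive cones of all even orders. For matrices the order of growth depends on $K$, whereas in higher even orders not even the leading constant does.

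The estimates are asymptotic, and the threshold $n_0$ given by the proof is very large. We do not know whether $low_{2d}(K)$ equals $\binom{n+d-1}{d}$ for large $n$. For $K=\R^n$ and $(n,2d)=(3,6)$ or $(4,4)$, this binomial coefficient is $10$, the number of zeros found in \cite{CLR,BHORS}. Tensors of odd order, and the case of fixed $n$ and growing $d$, are not covered by our construction.

\end{document}
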